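# Gradient-Variation Regret without Extended Smoothness: The Hölder Exponent Is Squared

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-variation regret bounds come from two kinds of analysis. One needs smoothness only on the feasible set, but measures variation at the worst point. The other measures variation only at the comparator, but needs smoothness outside the feasible set. We ask whether the two advantages can be combined, and show that for Hölder-smooth losses this has a *polynomial* price. For exponent $\nu\in(0,1)$, either advantage alone leaves an additive term $T^{(1-\nu)/2}$ in the regret. With both, the minimax term in dimension $d$ is
$$\Theta\big(T^{(1-\nu)/2}\min\{d,T\}^{\nu(1-\nu)/2}\big),$$
which equals $\Theta(T^{(1-\nu^2)/2})$ in high dimension. The upper bound follows from a new three-point inequality and a Gaussian-averaged projection. The algorithm uses one gradient per round and knows neither the exponent, the smoothness constant, nor the horizon.

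## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ in a compact convex set $\mathcal X\subset\mathbb R^d$, pays a convex loss $f_t(x_t)$, and sees $g_t=\nabla f_t(x_t)$. Its regret against $u\in\mathcal X$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
For smooth losses, the worst-case rate $\sqrt T$ improves when gradients change slowly. With the convention $f_0\equiv0$, two measures of this change are
$$V_T=\sum_{t=1}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad V_T(u)=\sum_{t=1}^T\|\nabla f_t(u)-\nabla f_{t-1}(u)\|^2 .$$
Chiang et al. (2012) obtained regret $O(\sqrt{V_T}+1)$. The second measure can be far smaller. In noiseless regression with true parameter $u$, it is zero, while $V_T$ typically grows linearly.

**Extended Smoothness.** Yan et al. (2024) introduced an analysis that requires smoothness on a set larger than $\mathcal X$. Yu and Zhao (2026) removed this requirement through a gradient correction and recovered the same rates in terms of $V_T$. However, the earlier analysis also gives bounds in terms of $V_T(u)$ (Zhao et al., 2026), and the analysis of the correction does not. It is therefore unclear whether the larger set was ever needed for the stronger guarantee.

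**Hölder Smoothness.** Losses with $\nu$-Hölder gradients interpolate between the nonsmooth and smooth cases. For them, Zhao et al. (2025) proved regret $O(\sqrt{V_T}+T^{(1-\nu)/2})$. Gao et al. (2026) obtained the same additive term with $G_T(u)=\sum_t\|\nabla f_t(u)\|^2$ in place of $V_T$, assuming Hölder smoothness on all of $\mathbb R^d$. With smoothness on $\mathcal X$ alone, converting a bound in $V_T$ into one in $V_T(u)$ costs $\sqrt T$, which erases the benefit of smoothness.

**Our Contributions.** We determine the minimax regret in terms of $V_T(u)$ when the losses are smooth on $\mathcal X$ alone. For $n\ge1$, define
$$\Lambda_\nu(n)=1+\int_1^{n^{\nu/2}}s^{-\nu}\,ds=\begin{cases}1+\dfrac{n^{\nu(1-\nu)/2}-1}{1-\nu},&0<\nu<1,\\[2mm]1+\frac12\ln n,&\nu=1.\end{cases}$$
For diameter $D$, Hölder constant $L$ and variation budget $V$, the minimax regret is
$$\Theta\Big(D\sqrt V+LD^{1+\nu}\,T^{(1-\nu)/2}\,\Lambda_\nu(\min\{d,T\})\Big),\tag{1.1}$$
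with absolute constants (Corollary 1).

Thus extended smoothness changes the exponent of the regret. In high dimension, losing it is as costly as replacing $\nu$ by $\nu^2$. At $\nu=1/2$, the additive term rises from $T^{1/4}$ to $T^{3/8}$. In every fixed dimension, the usual dependence on $T$ is restored without even a logarithmic factor. Our focus is $\nu<1$, but the proofs also cover $\nu=1$, where the resulting bound is independent of the horizon in fixed dimension.

*Table 1: The term added to the square root of the variation measure. Here $L$, $D$ and $\nu$ are fixed, and iterated logarithms are suppressed in the first two rows.*

| Works | Measure | Smooth on | Exponent | Additive term |
|---|---|---|---|---|
| Yu and Zhao (2026) | $V_T$ | $\mathcal X$ | $\nu=1$ | $O(1)$ |
| Zhao et al. (2026) | $V_T(u)$ | a larger set | $\nu=1$ | $O(1)$ |
| Gao et al. (2026) | $G_T(u)$ | $\mathbb R^d$ | $\nu\le1$ | $O(T^{(1-\nu)/2})$ |
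| **This paper** | $V_T(u)$ or $G_T(u)$ | $\mathcal X$ | $\nu<1$ | $\Theta(T^{(1-\nu)/2}\min\{d,T\}^{\nu(1-\nu)/2})$ |

**Organization.** Section 2 gives the setting and recalls the two analyses. Section 3 presents the three-point inequality. Sections 4 and 5 give the upper and lower bounds, Section 6 applies them to $G_T(u)$, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation, Assumptions, and Definitions

Norms are Euclidean, except that $\|v\|_M=\sqrt{v^\top Mv}$ for $M\succeq0$. The projection onto $\mathcal X$ is $\Pi$. The Bregman divergence is $\mathcal D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. The letters $c,C$ denote positive absolute constants, which in particular do not depend on $\nu$. We abbreviate $\Lambda_\nu$ to $\Lambda$.

**Assumption 1 (Boundedness).** The set $\mathcal X$ is compact and convex, has diameter at most $D$, and contains the origin.

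**Assumption 2 (Hölder Smoothness on the Domain).** Each loss $f$ is differentiable and convex on $\mathcal X$. For some $L>0$ and $\nu\in(0,1]$ common to all losses, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathcal X$.

No bound on the gradients is assumed. Assumption 2 gives $0\le\mathcal D_f(y,x)\le L\|y-x\|^{1+\nu}$ on $\mathcal X$. Expanding the inequality $\mathcal D_f(p+w,q)\ge0$ therefore yields
$$\langle\nabla f(q)-\nabla f(p),w\rangle\le\mathcal D_f(p,q)+L\|w\|^{1+\nu}\qquad\text{if }p,\ q,\ p+w\in\mathcal X.\tag{2.1}$$

The Gaussian width of $\mathcal X$ is $W(\mathcal X)=\mathbb E\max_{z\in\mathcal X}\langle\xi,z\rangle$, where $\xi\sim\mathcal N(0,I_d)$. It is at most $D\sqrt d$.

### 2.2 Review of Existing Approaches

Optimistic algorithms pay for the prediction error $g_t-g_{t-1}$. We use the names that Yu and Zhao (2026) give to the two ways of controlling it.

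**Correction-type Analysis.** Comparing $f_t$ with $f_{t-1}$ at the learner's point leaves an error $L\|x_t-x_{t-1}\|^\nu$, which negative movement terms absorb. Only points of $\mathcal X$ are involved. The variation, however, is measured wherever the learner happens to be.

**Bregman-type Analysis.** Comparing the losses at $u$ leaves the errors $\nabla f_t(x_t)-\nabla f_t(u)$. These are charged to the last term of the identity
$$\mathrm{Reg}_T(u)=\sum_t\langle g_t,x_t-u\rangle-\sum_t\mathcal D_{f_t}(u,x_t).\tag{2.2}$$
If Assumption 2 holds on $\mathbb R^d$, then applying (2.1) at $u\pm w/\lambda$ gives, for every $w$ and $\lambda>0$,
$$|\langle\nabla f(x)-\nabla f(u),w\rangle|\le\lambda\mathcal D_f(u,x)+\lambda^{-\nu}L\|w\|^{1+\nu}.\tag{2.3}$$
This argument leaves $\mathcal X$. For $\nu=1$, Drori (2018) showed that the classical inequality $\|\nabla f(x)-\nabla f(u)\|^2\le2L\mathcal D_f(u,x)$ can indeed fail on a proper convex subset.

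## 3 A Three-Point Inequality on the Feasible Set

An algorithm only pairs its prediction error with displacements between feasible points. We therefore look for a version of (2.3) in which $x+w$ is feasible.

**Proposition 1.** *Under Assumptions 1 and 2, let $u,x,x+w\in\mathcal X$, $r\in(0,D]$, $\|w\|\le r$ and $\lambda>0$. Then*
$$\langle\nabla f(x)-\nabla f(u),w\rangle\le\lambda\mathcal D_f(u,x)+3\lambda^{-\nu}Lr^{1+\nu}\Lambda(D^2/r^2).\tag{3.1}$$
*The negative of the left side obeys the same bound with $Lr^{1+\nu}$ added.*

For fixed $\nu<1$, the remainder has order $r^{1+\nu^2}$. This is where the squared exponent comes from.

*Proof Sketch.* At the point $u+s(x-u)$, only the shortened displacement $sw$ is known to be feasible. We walk from $x$ toward $u$, applying (2.1) at each step. Drori (2018) chained inequalities along a segment with equal spacing. We space the points so that $1/s$ increases by $\lambda$ at each step, which makes the Bregman terms telescope. For $L=D=\lambda=1$, the first $K$ steps cost $r^{1+\nu}\sum_{k\le K}k^{-\nu}$. Crossing the rest of the segment by Hölder continuity costs $rK^{-\nu}$. We take $K\approx r^{-\nu}$. ∎

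**A Toy Example.** The remainder cannot be improved. Let $\Psi$ vanish on $(-\infty,1]$, with $\Psi'(\zeta)=\int_1^\zeta s^{-\nu}ds$ for $\zeta\ge1$. Its perspective
$$Q(S,Y)=S\,\Psi(Y/S),\qquad S>0,\tag{3.2}$$
is nonnegative, jointly convex and continuously differentiable.

Take $\varepsilon\in(0,1]$ and $N=2\varepsilon^{-\nu}$. On the triangle $\{(s,y):0\le s\le1,\ |y|\le\varepsilon s/2\}$, set
$$f(s,y)=\varepsilon^{1+\nu}Q(1/N+s,\ 1+y/\varepsilon).$$
Its Hölder constant is at most $30$ (Appendix A.3). For $u=(0,0)$, $x=(1,0)$ and $w=(0,-\varepsilon/2)$,
$$\langle\nabla f(x)-\nabla f(u),w\rangle=\tfrac12\varepsilon^{1+\nu}\Psi'(N),\qquad\mathcal D_f(u,x)\le\varepsilon^{1+\nu}\Psi'(N).$$
At $\lambda=1/4$, a remainder of order $\varepsilon^{1+\nu}\Lambda(\varepsilon^{-2})$ is therefore necessary.

## 4 Gradient-Variation Online Learning with Averaged Projections

Proposition 1 already suffices for the rate $T^{(1-\nu^2)/2}$, because the learner's relevant displacements have length about $D/\sqrt T$. To do better when $d<T$, we want the learner to move in directions that stay feasible, both ways, for a distance of about $D/\sqrt d$. We arrange this by averaging the projection:
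$$\Pi_\rho(\theta)=\mathbb E\,\Pi(\theta+\rho\xi),\qquad\xi\sim\mathcal N(0,I_d).$$
For $\rho>0$, its Jacobian is symmetric and lies between $0$ and $I$. In the seminorm defined by this Jacobian, gradient differences are again controlled by Bregman divergences.

**Proposition 2.** *Under Assumptions 1 and 2, let $n\ge1$, $\rho=D/\sqrt n$, $y=\Pi_\rho(\theta)$ and $M=\nabla\Pi_\rho(\theta)$. For all $u,x\in\mathcal X$,*
$$\|\nabla f(y)-\nabla f(u)\|_M\le336\,\big(L\Lambda(n)\big)^{\frac1{1+\nu}}\big(\mathcal D_f(u,x)+\mathcal D_f(y,x)\big)^{\frac\nu{1+\nu}}.$$

The Jacobian plays the role of the Dikin ellipsoid in Abernethy et al. (2008). Unlike a self-concordant barrier, the regularizer behind $\Pi_\rho$ is bounded on $\mathcal X$, so it contributes no $\log T$.

Algorithm 1 combines this map with three known ideas: optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013), Gaussian smoothing of a potential (Abernethy et al., 2014), and tuning by accumulated stability terms (de Rooij et al., 2014; Orabona and Pál, 2018).

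> **Algorithm 1: Optimistic Dual Averaging with Averaged Projections**
>
> **Input:** $D$, $\rho\ge0$, $\beta_1>0$. Set $g_0=0$.
>
> For $t=1,2,\dots$:
> 1. Play $x_t=\Pi_\rho\big(-(g_{t-1}+\sum_{s<t}g_s)/\beta_t\big)$ and observe $g_t=\nabla f_t(x_t)$.
> 2. Compute $z_t=\Pi_\rho\big(-\sum_{s\le t}g_s/\beta_t\big)$ and $\delta_t=\langle g_t-g_{t-1},x_t-z_t\rangle$.
> 3. Set $\beta_{t+1}=\beta_t+\delta_t/D^2$.

**Theorem 1.** *Under Assumptions 1 and 2, let $n\ge1$ satisfy $W(\mathcal X)\le D\sqrt n$. The choice $n=d$ always qualifies. With $\rho=D/\sqrt n$, Algorithm 1 guarantees for every $T$ and $u\in\mathcal X$ that*
$$\mathrm{Reg}_T(u)\le13D\sqrt{V_T(u)}+CLD^{1+\nu}T^{\frac{1-\nu}2}\Lambda(\min\{n,T\})+\frac32\beta_1D^2-\frac{\beta_1}8\sum_{t=2}^T\|x_t-x_{t-1}\|^2 .$$
*The factor $\Lambda(\min\{n,T\})$ may be replaced by $1$ if $V_T(u)$ is replaced by $V_T$, or if Assumption 2 holds on $\mathbb R^d$. With $\rho=0$, all these statements hold with $n=\infty$.*

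We comment on three features of this result.

① **Regret Bounds.** One run attains the new bound together with the usual rates for $V_T$ and for globally smooth losses. It also keeps a negative movement term.

② **Geometry.** The price depends on the Gaussian width rather than the ambient dimension. For a polytope with $k\ge2$ vertices, $n=2\ln k$ is admissible. On the simplex, the price is thus $O((\log d)^{\nu(1-\nu)/2})$ for fixed $\nu<1$, and $O(\log\log d)$ for $\nu=1$.

③ **Efficiency.** With $\rho=0$, the dimension-free rate needs two ordinary projections per round. The dimension-dependent bound assumes that the expectation defining $\Pi_\rho$ is evaluated exactly.

## 5 A Matching Lower Bound

The factor $\Lambda$ is unavoidable even for a randomized learner that observes each entire loss function.

**Theorem 2.** *Fix $\nu\in(0,1]$, $L,D>0$, $d\ge1$ and $T\ge2$. There is a set $\mathcal X\subset\mathbb R^d$ with nonempty interior, satisfying Assumption 1, with the following property. For every randomized full-information learner, some fixed loss sequence satisfies Assumption 2, has a unique cumulative minimizer $x^\star$, and forces*
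$$\mathbb E\,\mathrm{Reg}_T(x^\star)\ge c\,LD^{1+\nu}T^{\frac{1-\nu}2}\Lambda(\min\{d,T\}).$$
*The sequence $\nabla f_1(x^\star),\dots,\nabla f_T(x^\star)$ changes exactly once. Moreover, $V_T(x^\star)\le L^2D^{2\nu}T^{-\nu}$ and $G_T(x^\star)\le L^2D^{2\nu}T^{1-\nu}$.*

*Proof Sketch.* The domain has a sharp corner at each word of a binary code. Random linear losses make one corner good in hindsight. At every corner we attach a copy of the toy example, which cancels the random gradient there while giving up at most half of the expected gain. The device of placing separate convex bumps at codewords also appears in Feldman (2016). ∎

Let $\mathfrak R(V)$ be the minimax expected regret against a cumulative minimizer $x^\star$, over sequences satisfying Assumption 2 and $V_T(x^\star)\le V$. We take the worst case over domains in $\mathbb R^d$ satisfying Assumption 1.

**Corollary 1.** *For $T\ge2$ and $V\ge L^2D^{2\nu}T^{-\nu}$, the value $\mathfrak R(V)$ is given by (1.1), under both gradient feedback and full information.*

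## 6 Application to Small-Gradient-Norm Regret

Gao et al. (2026) refine small-loss bounds by using $G_T(x^\star)$. Since $V_T(u)\le4G_T(u)$, our results also determine what remains of that guarantee without smoothness outside the domain.

**Corollary 2.** *Replace the constraint defining $\mathfrak R$ by $G_T(x^\star)\le G$, where $T\ge2$ and $G\ge L^2D^{2\nu}T^{1-\nu}$. The minimax regret is then*
$$\Theta\Big(D\sqrt G+LD^{1+\nu}T^{(1-\nu)/2}\Lambda(\min\{d,T\})\Big).$$

In particular, no algorithm has a dimension-free bound $O(\sqrt{G_T(x^\star)}+T^{(1-\nu)/2})$ under Hölder smoothness on $\mathcal X$ alone.

## 7 Conclusion

Extended smoothness can be dropped at no cost when variation is measured over the whole domain. When variation is measured at the comparator, dropping it multiplies the additive term by $\Lambda_\nu(\min\{d,T\})$, which is polynomial for every $\nu\in(0,1)$. We have treated static regret for convex losses. The corresponding rates for dynamic regret and for curved losses are not addressed here.

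## Appendix A. Omitted Details in Section 3

### A.1 Properties of $\Lambda$

**Lemma 1.** *For $k,n\ge1$:*

- *(a) $n^{\nu(1-\nu)/2}\le\Lambda(n)\le n^{\nu/2}$;*
- *(b) $\Lambda(kn)\le\Lambda(k)\Lambda(n)$;*
- *(c) $\Lambda(k)^{1/(1+\nu)}\le3k^{1/6}$;*
- *(d) $\Psi'(2n^{\nu/2})\ge\Lambda(n)\ln2$.*

**Proof.** Put $A=n^{\nu/2}$.

(a) We have $A^{1-\nu}=1+(1-\nu)\int_1^As^{-\nu}ds\le\Lambda(n)$. The upper bound holds because the integrand is at most $1$.

(b) A change of variables gives $\Lambda(kn)=\Lambda(n)+A^{1-\nu}(\Lambda(k)-1)$. Now apply (a).

(c) For $\nu\le1/2$, use (a). For $\nu\ge1/2$, write $s^{-\nu}=s^{1-\nu}/s$ to get $\Lambda(k)\le1+\frac12k^{1/8}\ln k\le3k^{1/4}$.

(d) We have $\Psi'(2A)=\Lambda(n)-1+\int_A^{2A}s^{-\nu}ds\ge\Lambda(n)-1+\ln2\ge\Lambda(n)\ln2$. ∎

### A.2 Proof of Proposition 1

For $k\ge0$, define
$$s_k=\frac1{1+k\lambda},\qquad p_k=u+s_k(x-u),\qquad h_k=\mathcal D_f(u,p_k).$$
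Then $p_0=x$, and $p_k+s_kw=(1-s_k)u+s_k(x+w)\in\mathcal X$.

The function $\varphi(s)=f(u+s(x-u))$ is convex and continuously differentiable. Integration by parts gives $h_k=\int_0^{s_k}s\,d\varphi'(s)$, as well as
$$\mathcal D_f(p_k,p_{k-1})=\int_{s_k}^{s_{k-1}}(s-s_k)\,d\varphi'(s),\qquad\mathcal D_f(p_{k-1},p_k)=\int_{s_k}^{s_{k-1}}(s_{k-1}-s)\,d\varphi'(s).$$
Since $1/s_k-1/s_{k-1}=\lambda$,
$$\frac{\mathcal D_f(p_k,p_{k-1})}{s_k}+\frac{\mathcal D_f(p_{k-1},p_k)}{s_{k-1}}=\lambda(h_{k-1}-h_k).$$
Both terms on the left are nonnegative, so each is at most the right side.

Apply (2.1) with $(p,q)=(p_k,p_{k-1})$ and displacement $s_kw$. Apply it again with $(p,q)=(p_{k-1},p_k)$ and displacement $s_{k-1}w$. This gives
$$\langle\nabla f(p_{k-1})-\nabla f(p_k),w\rangle\le\lambda(h_{k-1}-h_k)+Ls_k^\nu r^{1+\nu},\tag{A.1}$$
$$-\langle\nabla f(p_{k-1})-\nabla f(p_k),w\rangle\le\lambda(h_{k-1}-h_k)+Ls_{k-1}^\nu r^{1+\nu}.\tag{A.2}$$

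Let $A=(D/r)^\nu$ and $K=\lceil A\rceil$. Hölder continuity gives $|\langle\nabla f(p_K)-\nabla f(u),w\rangle|\le L(s_KD)^\nu r$. Add this to the sum of (A.1) over $1\le k\le K$, and use $s_k\le1/(k\lambda)$:
$$\langle\nabla f(x)-\nabla f(u),w\rangle\le\lambda h_0+\lambda^{-\nu}Lr^{1+\nu}\Big(\sum_{k=1}^Kk^{-\nu}+AK^{-\nu}\Big).$$
The sum is at most $1+\int_1^Ks^{-\nu}ds\le2\Lambda(D^2/r^2)$. By Lemma 1(a), $AK^{-\nu}\le A^{1-\nu}\le\Lambda(D^2/r^2)$. This proves (3.1).

Summing (A.2) instead adds at most the term $Ls_0^\nu r^{1+\nu}=Lr^{1+\nu}$. ∎

### A.3 Smoothness of the Toy Example

Write $\zeta=Y/S$. The partial derivatives of (3.2) are
$$\partial_YQ=\Psi'(\zeta),\qquad\partial_SQ=-\Xi(\zeta),\qquad\text{where }\Xi(\zeta)=\int_1^{\max\{1,\zeta\}}s^{1-\nu}ds.$$

**Lemma 2.** *Let $N\ge2$. Let $(S,Y)$ and $(S',Y')$ lie in the wedge $\{S\ge1/N,\ |Y-1|\le S/2\}$, with ratios $\zeta$ and $\zeta'$. Then*
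$$|\Psi'(\zeta)-\Psi'(\zeta')|\le2|Y-Y'|^\nu+2N|S-S'|^\nu,\qquad|\Xi(\zeta)-\Xi(\zeta')|\le2N|\Psi'(\zeta)-\Psi'(\zeta')|.$$
*Moreover, $Q$ and its gradient vanish at points of the wedge with $S\ge2$.*

**Proof.** In the wedge, $|\zeta-1/S|\le1/2$. Hence $\zeta\le2N$, and comparing the integrands of $\Xi$ and $\Psi'$ gives the second inequality. At a point of the wedge with $\zeta>1$, we also have
$$S<2,\qquad0<Y<2,\qquad1/\zeta\le\tfrac32S.\tag{A.3}$$
The first of these proves the last claim.

For the first inequality, assume $\Delta=S'-S\ge0$. We pass through $(S',Y)$, which is in the wedge.

Between $(S',Y)$ and $(S',Y')$, the ratio changes by $|Y-Y'|/S'\le1$. By (A.3), $\Psi'$ changes by at most
$$2(S')^\nu\,\frac{|Y-Y'|}{S'}\le2|Y-Y'|^\nu.$$

Between $(S,Y)$ and $(S',Y)$, (A.3) gives $|\partial_s\Psi'(Y/s)|\le2s^{\nu-2}$ for almost every $s$. So $\Psi'$ changes by at most
$$2(S')^\nu\int_S^{S'}s^{-2}ds=\frac{2\Delta\,(S')^{\nu-1}}S\le2N\Delta^\nu.\qquad∎$$

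The gradient in the toy example is $\varepsilon^\nu(-\varepsilon\Xi(\zeta),\Psi'(\zeta))$. By Lemma 2, its Hölder constant is at most $\varepsilon^\nu(1+2\varepsilon N)(2\varepsilon^{-\nu}+2N)\le30$. The two values displayed in Section 3 follow from $f(x)=0$, $\nabla f(x)=0$ and $\Psi(N)/N\le\Psi'(N)$. Lemma 1(d) converts $\Psi'(N)$ into $\Lambda(\varepsilon^{-2})$.

## Appendix B. Omitted Proofs in Section 4

### B.1 The Averaged Projection

The function $\Phi_0(\theta)=\max_{z\in\mathcal X}\{\langle\theta,z\rangle-\frac12\|z\|^2\}$ is convex, and its gradient is the $1$-Lipschitz map $\Pi$. Hence $\Phi(\theta)=\mathbb E\,\Phi_0(\theta+\rho\xi)$ is convex and $1$-smooth, with $\nabla\Phi=\Pi_\rho$ taking values in $\mathcal X$. For $\rho>0$, it is infinitely differentiable and $0\preceq\nabla^2\Phi\preceq I$.

**Lemma 3.** *Let $\rho>0$, $y=\Pi_\rho(\theta)$ and $M=\nabla^2\Phi(\theta)$. Suppose that a vector $e$ and a number $\gamma\ge0$ satisfy*
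$$|\langle e,w\rangle|\le\gamma\rho\,(\|w\|/\rho)^{2/3}\qquad\text{whenever }y\pm w\in\mathcal X\text{ and }\|w\|\le\rho.$$
*Then $\|e\|_M\le8\gamma$.*

**Proof.** Let $Z=\Pi(\theta+\rho\xi)$. Fix a unit vector $v$ with $\mu=\|Mv\|>0$, and put $\eta=\langle\xi,v\rangle$. Gaussian integration by parts gives
$$\rho Mv=\mathbb E[(Z-y)\eta].$$

For an odd function $\chi$ with $|\chi|\le1$, define $w_\chi=\mathbb E[(Z-y)\chi(\eta)]$. The weights $1\pm\chi(\eta)$ are nonnegative and have mean one, so
$$y\pm w_\chi=\mathbb E[Z(1\pm\chi(\eta))]\in\mathcal X.$$
Since $Z$ is a $\rho$-Lipschitz function of $\xi$, the Gaussian Poincaré inequality gives $\mathrm{Cov}(Z)\preceq\rho^2I$. By Cauchy–Schwarz, $\|w_\chi\|\le\rho\,(\mathbb E\chi(\eta)^2)^{1/2}$.

Set $\ell=1+\ln(1/\mu)$ and $m=2\sqrt\ell\ge2$. Let $w_0$ correspond to $\eta/m$ clipped to $[-1,1]$. For $s\ge m$, let $w_s$ correspond to $\mathrm{sgn}(\eta)\mathbf 1\{|\eta|>s\}$. Then
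$$\rho Mv=mw_0+\int_m^\infty w_s\,ds,\qquad\|w_s\|\le\rho\exp(-s^2/4).$$
Our choice of $m$ gives
$$\int_m^\infty\exp(-s^2/4)\,ds\le\mu,\qquad\int_m^\infty\exp(-s^2/6)\,ds\le\tfrac32\mu^{2/3}.$$
The first estimate shows that $\|w_0\|\le2\mu\rho/m$. Applying the hypothesis to $w_0$ and to every $w_s$ yields
$$|\langle e,Mv\rangle|\le\gamma\Big(m(2\mu/m)^{2/3}+\tfrac32\mu^{2/3}\Big)\le\tfrac72\gamma\mu^{2/3}\ell^{1/6}.\tag{B.1}$$

For $s\in(0,1]$, let $P_s$ project onto the eigenspaces of $M$ with eigenvalue at least $s$. Every unit vector in its range equals $Mv/\|Mv\|$ for some unit $v$ with $\|Mv\|\ge s$. Divide (B.1) by $\mu$, and note that the resulting bound decreases in $\mu$. This gives
$$\|P_se\|^2\le\tfrac{49}4\gamma^2s^{-2/3}(1+\ln(1/s))^{1/3}.$$
Under the probability density $\frac13s^{-2/3}$ on $(0,1]$, the mean of $\ln(1/s)$ is $3$. Jensen's inequality therefore gives
$$\|e\|_M^2=\int_0^1\|P_se\|^2ds\le\tfrac{49}4\cdot3\cdot4^{1/3}\gamma^2\le64\gamma^2.\qquad∎$$

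### B.2 Proof of Proposition 2

Let $\bar y=(u+y)/2$, $e=\nabla f(y)-\nabla f(u)$ and $J=f(u)+f(y)-2f(\bar y)$. Then
$$J=\mathcal D_f(u,\bar y)+\mathcal D_f(y,\bar y)=\mathcal D_f(u,x)+\mathcal D_f(y,x)-2\mathcal D_f(\bar y,x).\tag{B.2}$$

Suppose that $y\pm w\in\mathcal X$ and $\|w\|=\mu\rho$ with $0<\mu\le1$. Then $\bar y\pm w/2\in\mathcal X$. Apply (3.1) with $r=\mu\rho$ to the triples $(u,\bar y,w/2)$ and $(y,\bar y,-w/2)$, and add the results:
$$\tfrac12\langle e,w\rangle\le\lambda J+6\lambda^{-\nu}B,\qquad B=L(\mu\rho)^{1+\nu}\Lambda(n/\mu^2).$$
Choose $\lambda=(B/J)^{1/(1+\nu)}$, or let $\lambda\to\infty$ if $J=0$. The same argument applies to $-w$. By Lemma 1(b) and (c),
$$|\langle e,w\rangle|\le14J^{\frac\nu{1+\nu}}B^{\frac1{1+\nu}}\le42\,(L\Lambda(n))^{\frac1{1+\nu}}J^{\frac\nu{1+\nu}}\rho\,\mu^{2/3}.$$
Lemma 3 and (B.2) complete the proof. ∎

### B.3 Proof of Theorem 1

Rescale decisions by $1/D$, losses by $1/(LD^{1+\nu})$, and $\beta_t$ by $D^{1-\nu}/L$. The algorithm commutes with this rescaling, so we may take $L=D=1$. Define
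$$e_t=g_t-\nabla f_t(u),\qquad h_t=\mathcal D_{f_t}(u,x_t),\qquad v_t=\|\nabla f_t(u)-\nabla f_{t-1}(u)\|^2,$$
$$w_t=x_t-z_t,\qquad q_t=\delta_t/\beta_t,\qquad m_t=\|x_t-x_{t-1}\|\ \ (t\ge2).$$
Co-coercivity of $\nabla\Phi$ on $\mathbb R^d$ gives $q_t\ge\|w_t\|^2$. In particular, $\beta_t$ is nondecreasing.

**Regret Decomposition.** Let $\psi=\Phi^*+\Phi(0)$, where $\Phi^*$ is the convex conjugate. This function is nonnegative and $1$-strongly convex. Since $\Phi(\theta)\ge\langle\theta,u\rangle-\frac12\|u\|^2$ and $\Phi(0)\le\rho W(\mathcal X)\le1$, we have $\psi(u)\le\frac32$.

Put $F_t=\langle\sum_{s\le t}g_s,\cdot\rangle+\beta_t\psi$. The point $z_t$ minimizes $F_t$, and $x_t$ minimizes $F_t-\langle g_t-g_{t-1},\cdot\rangle$. Strong convexity gives
$$F_t(z_t)\ge F_t(x_t)-\delta_t+\tfrac{\beta_t}2\|x_t-z_t\|^2,$$
$$F_t(x_t)\ge\langle g_t,x_t\rangle+F_{t-1}(z_{t-1})+\tfrac{\beta_{t-1}}2\|x_t-z_{t-1}\|^2\qquad(t\ge2).$$
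Also $F_1(x_1)\ge\langle g_1,x_1\rangle$. Sum these inequalities, and use $F_T(z_T)\le F_T(u)$, $\beta_T\le\beta_1+\sum_t\delta_t$ and (2.2). We obtain
$$\mathrm{Reg}_T(u)\le\tfrac32\beta_1+\tfrac52\sum_{t=1}^T\delta_t-\tfrac14\sum_{t=2}^T\beta_{t-1}m_t^2-\sum_{t=1}^Th_t.\tag{B.3}$$

**Stability Analysis.** For $t\ge2$, let $r_t=\max\{\sqrt{q_t},m_t,T^{-1/2}\}$. We claim that
$$\delta_t\le\sqrt{v_tq_t}+\tfrac1{10}(h_t+h_{t-1})+CH\,r_t^{1+\nu}\tag{B.4}$$
in each of the following four cases. The first three start from
$$\delta_t\le\sqrt{v_tq_t}+|\langle e_t,w_t\rangle|+|\langle e_{t-1},w_t\rangle|.$$

*Case 1: $H=\Lambda(T)$.* Apply Proposition 1 with $\lambda=1/20$ and $r=\min\{1,2r_t\}$ to the three quantities
$$|\langle e_t,z_t-x_t\rangle|,\qquad|\langle e_{t-1},x_t-x_{t-1}\rangle|,\qquad|\langle e_{t-1},z_t-x_{t-1}\rangle|.$$
Each displacement is feasible from its base point and has length at most $r$. The last two quantities together bound $|\langle e_{t-1},w_t\rangle|$. Since $r\ge T^{-1/2}$, we have $\Lambda(r^{-2})\le\Lambda(T)$, and (B.4) follows.

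*Case 2: $\rho>0$ and $H=\Lambda(n)$.* Let $\theta$ be the argument of $\Pi_\rho$ that defines $x_t$, and put $b=(g_t-g_{t-1})/\beta_t$. For $\sigma\in[0,1]$, define $y_\sigma=\nabla\Phi(\theta-\sigma b)$ and $M_\sigma=\nabla^2\Phi(\theta-\sigma b)$. Then
$$w_t=\int_0^1M_\sigma b\,d\sigma,\qquad q_t=\int_0^1\|b\|_{M_\sigma}^2d\sigma.$$
Since $M_\sigma^2\preceq M_\sigma$, we have $\|y_\sigma-x_t\|\le\sqrt{q_t}$.

Fix $s\in\{t-1,t\}$. Then $\|y_\sigma-x_s\|\le2r_t$, and Cauchy–Schwarz gives $|\langle e_s,w_t\rangle|\le r_t\max_\sigma\|e_s\|_{M_\sigma}$. Split $e_s$ at $\nabla f_s(y_\sigma)$ and apply Proposition 2 with $x=x_s$:
$$|\langle e_s,w_t\rangle|\le2r_t^{1+\nu}+336\big(\Lambda(n)r_t^{1+\nu}\big)^{\frac1{1+\nu}}\big(h_s+4r_t^{1+\nu}\big)^{\frac\nu{1+\nu}}\le\tfrac1{10}h_s+C\Lambda(n)r_t^{1+\nu}.$$
The last step is the weighted AM–GM inequality.

*Case 3: Assumption 2 holds on $\mathbb R^d$ and $H=1$.* Apply (2.3) with $\lambda=1/10$.

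*Case 4: $v_t$ is replaced by its supremum over $\mathcal X$ and $H=1$.* Here $\|g_t-g_{t-1}\|\le\sqrt{v_t}+m_t^\nu$, which gives (B.4) directly.

**Overall Regret Analysis.** Fix one of the four cases. Let $V=\sum_tv_t$ and $\Gamma=CHT^{(1-\nu)/2}$, with $C\ge1$ from (B.4). In the manner of Nesterov (2015), we bound the Hölder term by a quadratic. Since $r_t\ge T^{-1/2}$,
$$CHr_t^{1+\nu}\le\Gamma r_t^2\le\Gamma(q_t+m_t^2+1/T).$$
In every round we also have $\delta_t\le\|g_t-g_{t-1}\|\le\bar\delta$, where $\bar\delta=\sqrt V+2$.

Call round $t$ *late* if $t\ge2$ and $\beta_{t-1}\ge40\Gamma$. The other rounds form an initial segment. By the update of $\beta_t$, their values of $\delta_t$ sum to at most $40\Gamma+2\bar\delta$.

In a late round, $\Gamma q_t\le\delta_t/4$ and $\sqrt{v_tq_t}\le v_t/\beta_t+\delta_t/4$. So (B.4) becomes
$$\delta_t\le\frac{2v_t}{\beta_t}+a_t,\qquad a_t=\tfrac15(h_t+h_{t-1})+2\Gamma(m_t^2+1/T).$$
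Set $\delta_t'=\max\{\delta_t-a_t,0\}$ in late rounds and $\delta_t'=0$ otherwise. Then $\delta'_t\le\min\{2v_t/\beta_t,\bar\delta\}$ and $\sum_{s<t}\delta_s'\le\beta_t$. Hence $\Delta=\sum_t\delta_t'$ satisfies
$$\Delta^2=\sum_t\delta_t'\Big(2\sum_{s<t}\delta_s'+\delta_t'\Big)\le4V+\bar\delta\Delta,$$
so $\Delta\le2\sqrt V+\bar\delta$. Finally,
$$\tfrac52\sum_{t\text{ late}}a_t\le\sum_{t=1}^Th_t+\tfrac18\sum_{t=2}^T\beta_{t-1}m_t^2+5\Gamma.$$
Substituting these estimates into (B.3) gives
$$\mathrm{Reg}_T(u)\le\tfrac32\beta_1+\tfrac{25}2\sqrt V+105\Gamma+15-\tfrac{\beta_1}8\sum_{t=2}^Tm_t^2.$$

Cases 1 and 2 give the main bound, and Cases 3 and 4 give the two variants. Only Case 2 uses $\rho>0$. ∎

## Appendix C. Proofs for Sections 5 and 6

### C.1 Proof of Theorem 2

We first construct an instance with $D=2$ and $L=1300$. Set
$$n=\min\{d,\lfloor T/2\rfloor\},\qquad m=\lfloor T/(2n)\rfloor,\qquad T_0=nm\in[T/4,T/2],$$
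$$\varepsilon=n^{-1/2},\qquad\tau=\frac1{14\sqrt{T_0}},\qquad N=2n^{\nu/2}.$$
Note that $\varepsilon^\nu N=2$, $\varepsilon N\le2$ and $\tau\le\varepsilon/14$. We write $x[i]$ for a coordinate and $\mathbf 1_i$ for a standard basis vector.

**The Domain.** Let $U$ be an inclusion-maximal subset of $\{\pm\varepsilon\}^n\times\{0\}^{d-n}$ whose distinct elements have inner product at most $1/4$. Its elements are unit vectors. Let $\mathcal X$ be the convex hull of $U$ and the ball of radius $\varepsilon/4$ about the origin. This set lies in the unit ball.

For $u\in U$, put $s_u(x)=1-\langle u,x\rangle$, which is positive on $\mathcal X\setminus\{u\}$. Every generator $z\ne u$ of $\mathcal X$ satisfies $s_u(z)\ge3/4$ and $|z[i]-u[i]|\le2\varepsilon$. By convexity,
$$|x[i]-u[i]|\le3\varepsilon s_u(x)\qquad(x\in\mathcal X,\ i\le n).\tag{C.1}$$

**The First Phase.** For $t\le T_0$, let $i_t$ visit each of the first $n$ coordinates $m$ times, and let $\sigma_t$ be independent uniform signs. Define
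$$S_u(x)=\frac1N+\frac{6\varepsilon s_u(x)}\tau,\qquad Y_{t,u}(x)=1+\frac{\sigma_t(x[i_t]-u[i_t])}\tau,$$
$$f_t(x)=-\tau^\nu\Psi'(N)\,\sigma_tx[i_t]+\tau^{1+\nu}\sum_{u\in U}Q\big(S_u(x),Y_{t,u}(x)\big).$$
This function is convex and continuously differentiable near $\mathcal X$. We call the term indexed by $u$, including the factor $\tau^{1+\nu}$, the bump at $u$.

By (C.1), the pair $(S_u,Y_{t,u})$ lies in the wedge of Lemma 2. The bump at $u$ and its gradient therefore vanish unless $S_u<2$, which forces $s_u<1/42$. Distinct $u,u'\in U$ satisfy $s_u+s_{u'}\ge2-\sqrt{5/2}>2/42$ on $\mathcal X$. So at most one bump is active at any point.

With $\zeta=Y_{t,u}/S_u$, the gradient of the bump at $u$ is
$$\tau^\nu\big(\Psi'(\zeta)\sigma_t\mathbf 1_{i_t}+6\varepsilon\,\Xi(\zeta)\,u\big).\tag{C.2}$$
By Lemma 2, its Hölder constant on $\mathcal X$ is at most
$$(1+12\varepsilon N)\big(2+2N(6\varepsilon)^\nu\big)\le25\cdot26=650.$$
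Any pair of points involves at most two bumps. Thus Assumption 2 holds with $L=1300$.

At $x=u$ we have $\zeta=N$, so (C.2) cancels the gradient of the linear term. For every $u\in U$ and $t\le T_0$,
$$\nabla f_t(u)=a\,u,\qquad f_t(u)\le\tau^\nu\Psi'(N)\big(\tau-\sigma_tu[i_t]\big),\tag{C.3}$$
where $a=6\varepsilon\tau^\nu\Xi(N)>0$. The inequality uses $\Psi(N)/N\le\Psi'(N)$. Since $\Xi(N)\le N^{2-\nu}$,
$$a\le24\tau^\nu\varepsilon^{(1-\nu)^2}\le24T^{-\nu/2}.$$

**The Comparator.** Let $B_i=\sum_{t\le T_0:\,i_t=i}\sigma_t$. Let $\omega\in\{\pm1\}^n$ be the vector of signs of the $B_i$, with ties broken by independent fair coins, and pad it with zeros. By symmetry, $\omega$ is independent of $(|B_i|)_{i\le n}$.

By maximality of $U$, we can choose $x^\star\in U$ as a function of $\omega$ so that $\langle x^\star,\varepsilon\omega\rangle>1/4$. Hölder's inequality gives $\mathbb E|B_1|\ge(\mathbb EB_1^2)^{3/2}/(\mathbb EB_1^4)^{1/2}\ge\sqrt{m/3}$. Consequently,
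$$\mathbb E\sum_{t\le T_0}\sigma_tx^\star[i_t]=\mathbb E|B_1|\cdot\mathbb E\langle\omega,x^\star\rangle\ge\sqrt{m/3}\cdot\frac{\sqrt n}4\ge\frac{\sqrt{T_0}}7.$$

The learner's decision $x_t$ is independent of $\sigma_t$, and $Q\ge0$. Hence $\mathbb Ef_t(x_t)\ge0$. Combining this with (C.3),
$$\mathbb E\sum_{t\le T_0}\big(f_t(x_t)-f_t(x^\star)\big)\ge\tau^\nu\Psi'(N)\Big(\frac{\sqrt{T_0}}7-\tau T_0\Big)\ge\frac{\Psi'(N)\,T_0^{(1-\nu)/2}}{196}.\tag{C.4}$$
Since $\min\{d,T\}\le3n$, Lemma 1 shows that the right side is at least $cT^{(1-\nu)/2}\Lambda(\min\{d,T\})$.

**The Second Phase.** For $t>T_0$, set $f_t(x)=-2a\langle x^\star,x\rangle$. Each such round adds nonnegative regret against $x^\star$. The gradient of the cumulative loss at $x^\star$ is $a(3T_0-2T)x^\star$, a negative multiple of $x^\star$. By convexity, $x^\star$ is its unique minimizer on $\mathcal X$.

The gradient at $x^\star$ changes only between the two phases. Therefore
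$$V_T(x^\star)=10a^2\le5760\,T^{-\nu},\qquad G_T(x^\star)\le4a^2T\le2304\,T^{1-\nu}.$$
These properties hold for every realization of the signs and coins. By averaging, some fixed realization gives the learner expected regret at least the right side of (C.4).

**Rescaling.** Replace $\mathcal X$ by $(D/2)\mathcal X$ and $f_t(x)$ by $\frac L{1300}(D/2)^{1+\nu}f_t(2x/D)$. The Hölder constant becomes $L$. Regret is multiplied by $\frac L{1300}(D/2)^{1+\nu}$, and gradients by $\frac L{1300}(D/2)^\nu$. All the claims follow. ∎

### C.2 Proofs of Corollaries 1 and 2

For the upper bounds, apply Theorem 1 with $n=d$ and $\beta_1=LD^{\nu-1}$, and use $V_T(u)\le4G_T(u)$.

Theorem 2 supplies the second term of each lower bound. For the first term, take a ball of diameter $D$ centered at the origin. Let $f_1(x)=\pm\kappa\,x[1]$ with a uniform sign, and let $f_t=0$ afterwards. Every learner has expected regret $\kappa D/2$, while $V_T(x^\star)=2\kappa^2$ and $G_T(x^\star)=\kappa^2$. Choose $\kappa=\sqrt{V/2}$ for Corollary 1 and $\kappa=\sqrt G$ for Corollary 2. The larger of the two lower bounds is at least half of their sum. ∎
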